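# Fitting CUI Networks to Comparisons: Limits of Conditional Utility Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

CUI networks (Engel & Wellman, 2008) can represent utility in fewer dimensions than additive models. We study the cost of this economy when the data are comparisons between sure outcomes, over $n$ binary attributes in which utility is strictly increasing. We identify a graph condition, *flatness*, under which a network expresses exactly the rankings of a generalized additive model. For graphs of bounded degree and for polytrees, testing a list of comparisons (ties allowed) takes polynomial time on flat graphs and is NP-hard on every efficiently constructible family of non-flat ones. On such families with a single sink it is hard for $\exists\mathbb R$, the existential theory of the reals. When the graph is unknown, it is $\exists\mathbb R$-hard to distinguish strict comparisons that fit a network of dimension two from those that fit none of dimension at most $n^{1-\varepsilon}$. Finally, we construct a strict ranking that has a network of dimension two, yet needs $2^{\Omega(n)}$ bits in every CUI network or generalized additive model with explicit rational tables.

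## 1. Introduction

A structured preference model is useful only if its parameters can be obtained from the decision maker. Often the available evidence is a record of choices. For additive models, including those based on generalized additive independence (GAI), each choice is a linear constraint on the parameters. Linear programming then either finds a model that explains the record or shows that none exists.

Engel and Wellman (2008) base a graphical model on the weaker condition of conditional utility independence (CUI). They show that the resulting networks match or improve on the dimension of conditionally additive models, argue that lower dimension makes elicitation easier, and give a procedure that uses numeric assessments of selected outcomes. They also observe that ordinal information suffices to optimize over a CUI tree. It is natural to ask whether ordinal information can be used to build the network as well.

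We show that this extension meets a barrier already at dimension two. For monotone utility over binary attributes, we characterize the bounded-degree graphs and polytrees on which fitting is tractable, assuming P ≠ NP. On all the tractable graphs, CUI yields no rankings beyond those of a GAI model on nearly the same graph. We also show that low dimension does not bound the size of a network's tables in bits, even if the graph may be replaced by any other.

## 2. Background

Let $S$ be a set of $n\ge2$ binary attributes. An *outcome* is a subset of $S$, and juxtaposition denotes union, so that $Xx=X\cup\{x\}$ and $xy=\{x,y\}$. A utility function $U$ is *monotone* if $U(Xx)>U(X)$ whenever $x\notin X$. Its *ranking* is the total preorder it induces on outcomes.

In a DAG $G$ on $S$, let $Pa(x)$ and $Dn(x)$ be the parents and descendants of $x$, and put

$$N(x)=S\setminus(\{x\}\cup Pa(x)\cup Dn(x)).$$

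Engel and Wellman require $N(x)$ to be utility independent of $x$ given the other attributes. In functional form their definition is the following.

**Definition 1.** $G$ is a *CUI DAG* for $U$ if for every attribute $x$ and outcome $X$ there is an increasing affine map $T_{x,X}$ of the real line, depending on $X$ only through $X\cap(Pa(x)\cup Dn(x))$, such that

$$U(X\cup\{x\})=T_{x,X}\big(U(X\setminus\{x\})\big).$$

Positive affine rescaling of $U$ preserves this property. We fix a choice of the maps and abbreviate $T_{x,\emptyset}$ to $T_x$. Then

$$U(Xx)=T_x(U(X))\qquad\text{for all }X\subseteq N(x).\tag{1}$$

A *CUI network* consists of a CUI DAG, a reference outcome, and two tables $f_i$ and $g_i>0$ at each node, indexed by the values of the node and its parents. With children numbered before parents and $f_{n+1}$ a constant, it gives the utility as

$$U=\sum_{i=1}^{n+1}f_i\prod_{j<i}g_j.\tag{2}$$

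Every $U$ with CUI DAG $G$ has this form (Engel & Wellman, 2008, Section 3.2). The *dimension* is one more than the largest number of parents. A *CUI tree* has at most one child per node. A *polytree* has no undirected cycle, and a *chain* is a directed path. A *GAI model* is a sum of tables, each indexed by a subset of the attributes.

**Definition 2.** A *sample* is a finite list of statements $X\succ Y$, $X\succeq Y$ or $X\sim Y$ about outcomes. It is *consistent* with $G$ if some monotone $U$ with CUI DAG $G$ satisfies all of them.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP and is not known to equal it. We use two of its complete problems (Mnëv, 1988; Shor, 1991; see Matoušek, 2014, for an exposition).

- **Equations.** Does a given system of equations of the forms $\xi=1$, $\xi+\eta=\zeta$ and $\xi\eta=\zeta$ have a real solution?
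- **Simple stretchability.** For each $i\le m$ we are given an ordered list of the other $m-1$ indices. Are there lines $L_1,\dots,L_m$ of decreasing slope such that each $L_i$ meets the others at distinct points, from left to right in the listed order?

### 2.1 Motivation

Table 1 shows a utility function on three attributes, with $\gamma>0$. Conditional additive independence of $a$ and $\{y,z\}$ requires $\gamma=1$ and $\omega=\rho$, which are linear conditions. Utility independence of $\{y,z\}$ from $a$ requires only that the second row be an increasing affine image of the first. That is the quadratic condition $\omega=\gamma\rho$.

| | $\emptyset$ | $y$ | $z$ | $yz$ |
|---|---|---|---|---|
| without $a$ | $0$ | $1$ | $2$ | $\rho$ |
| with $a$ | $\kappa$ | $\kappa+\gamma$ | $\kappa+2\gamma$ | $\kappa+\omega$ |

Table 1: One CUI condition imposes one multiplication.

Nonlinearity alone does not imply hardness. Multiplicative utility is nonlinear, but a logarithm makes it additive without changing its ranking. The question is which graphs permit such a change of scale.

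### 2.2 Related Work

The connection between additive rankings and linear inequalities is classical (Scott, 1964). Bigot, Fargier, Mengin, and Zanuttini (2012) learn GAI rankings of bounded dimension in polynomial time, even with unknown structure. Herin, Perny, and Sokolovska (2024) learn GAI models by kernel methods. Tversky (1967) studies representability by polynomial models, without a complexity classification.

The closest lower bounds concern other preference models. Testing demand data for weak separability is NP-complete (Echenique, 2014; Cherchye, Demuynck, De Rock, & Hjertstrand, 2015). Peters (2017) shows that recognizing multidimensional Euclidean voter profiles is $\exists\mathbb R$-complete, and that their coordinates may need exponentially many bits. The latter phenomenon was established for planar point configurations by Goodman, Pollack, and Sturmfels (1989). We know of no earlier complexity result for fitting CUI networks.

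Several of our tools have precedents. Section 3 extends the additive-or-multiplicative alternative of Keeney (1974), which Bell (1977) adapted to conditional independence over time. Utility built from nested affine maps appears in the theory of time preference (Keeney & Raiffa, 1976, Chapter 9; Epstein, 1983). Our encoding of arithmetic follows the von Staudt method that underlies Mnëv's theorem. That one nonconvex quadratic makes a linear program NP-hard is due to Pardalos and Vavasis (1991) and Matsui (1996). The cancellation argument against GAI models is of the kind used by Fishburn (1972).

### 2.3 Ordinal Data and CUI

Our approach treats each attribute as an affine map acting on utility values. Attributes unrelated by descent must have commuting maps, and Section 3 shows that enough commutation makes the model additive after a change of scale. Section 4 shows that in all other sparse graphs, comparisons can encode multiplication. Section 5 uses preference reversals to constrain an unknown graph, and Section 6 applies the same device to the size of the representation.

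## 3. Flat Networks

We first divide the DAG into two parts, and then derive an additive representation when the upper part is sufficiently simple.

### 3.1 The Base of a DAG

Two distinct nodes are *incomparable* if neither is a descendant of the other. The sinks are pairwise incomparable, so they lie in one connected component of the incomparability relation. We call this component the *base* $B$, and write $A=S\setminus B$.

**Lemma 1.** *Every node of $A$ is an ancestor of every node of $B$.*

*Proof.* A node $a\in A$ is comparable with all of $B$, and is an ancestor of some sink. Suppose it is an ancestor of $b\in B$, and $b'$ is incomparable with $b$. Then $b'$ cannot be an ancestor of $a$, so it is a descendant. The claim follows because $B$ is connected under incomparability. □

**Definition 3.** A *common parent* is a node that is a parent of every node of $B$. The DAG is *flat* if it has no common parent and $|N(a)|\le1$ for every $a\in A$.

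A disconnected DAG has $B=S$ and is flat. A DAG with a single sink has only that sink in its base, and is not flat. In particular, a CUI tree is flat exactly when it has at least two sinks.

### 3.2 Additive Representation

If $U$ is monotone, no map $T_{x,X}$ is the identity. We define the *center* of such a map to be its unique fixed point, or $\infty$ if it is a translation.

**Lemma 2.** *Let $U$ be monotone with CUI DAG $G$. For each $X$, the maps $T_{b,X}$ with $b\in B$ share a center $\phi(X)$. This center depends only on which common parents belong to $X$.*

*Proof.* Let $x$ and $y$ be incomparable. Then $x\in N(y)$ and $y\in N(x)$, so neither $T_{x,X}$ nor $T_{y,X}$ depends on whether $x$ or $y$ is in $X$. Assume both are absent. The two compositions of these maps have the same slope, and both send $U(X)$ to $U(Xxy)$. Hence the maps commute.

If one of two commuting maps has a unique fixed point, the other fixes it too. The centers therefore agree, and by connectivity they agree throughout $B$.

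Computing $\phi(X)$ from $T_{b,X}$ shows that it depends neither on $b$ nor on $A\setminus Pa(b)$, which lies in $N(b)$ by Lemma 1. This holds for every $b\in B$. □

Let $H$ be the undirected graph obtained from $G$ by dropping directions and joining all pairs of nodes in $A$. Consider the GAI models

$$V(X)=\sum_{C\subseteq X,\ C\text{ a clique of }H}\theta_C.\tag{3}$$

**Proposition 3.** *Let $G$ be flat. The rankings of monotone functions with CUI DAG $G$ are exactly the rankings of monotone functions of the form (3).*

*Proof.* Let $U$ be monotone with CUI DAG $G$. By Lemma 2 the center $\phi$ is constant. If $\phi=\infty$, put $V=U$.

Otherwise $U$ never equals $\phi$, since adding or removing a node of $B$ would then leave it unchanged. We claim that $U-\phi$ has constant sign. Adding a node of $B$ multiplies it by a positive slope, so it suffices to consider outcomes within $A$. Let $a\in A$ and $X\subseteq A\setminus\{a\}$, and choose $b\in B$ with $a\in N(b)$. The single map $T_{b,X}$ moves both $U(X)$ and $U(Xa)$ upward, so they lie on the same side of its center. This proves the claim. Call the sign $\sigma$, and put $V=\sigma\log|U-\phi|$.

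In both cases $V$ has the same ranking as $U$. For $b\in B$, the increment $V(Xb)-V(X)$ at $X\not\ni b$ is determined by $T_{b,X}$, so it does not depend on $N(b)$. Let $x,y$ be nonadjacent in $H$, with $x$ later in a topological order. Then $x\in B$ and $y\in N(x)$, so the mixed second difference of $V$ in $x$ and $y$ vanishes. In the unique expansion $V(X)=\sum_{C\subseteq X}\theta_C$, this forces $\theta_C=0$ whenever $x,y\in C$. Thus $V$ has the form (3).

Conversely, let $V$ be monotone and of the form (3). Adding $b\in B$ translates $V$ by an amount that depends only on the parents and children of $b$, as Definition 1 permits. For $a\in A$ with $N(a)=\{y\}$, and $X$ containing neither $a$ nor $y$, we need an increasing affine map taking $V(X),V(Xy)$ to $V(Xa),V(Xya)$. It exists because both pairs are increasing. If $N(a)$ is empty, a translation suffices. □

**Proposition 4.** *Consistency can be decided in polynomial time, by linear programming, for flat DAGs of bounded degree and for flat polytrees.*

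Each comparison is linear in $\theta$. The appendix shows how to express monotonicity with polynomially many constraints.

## 4. Non-Flat Networks

We give two reductions, which together cover every sparse non-flat graph. Both use the following utility functions, where $w(X)=\prod_{x\in X}w_x$.

**Lemma 5.** *Let $c>0$, and let $w_x>1$ and $\lambda_x>0$ for all $x$. The function*

$$U(X)=c\,w(X\cap A)+\sum_{b\in X\cap B}\lambda_b\tag{4}$$

*is monotone with CUI DAG $G$. If $\ell$ is a common parent, so is*

$$U(X)=\big(1+|(X\cap A)\setminus\{\ell\}|\big)\,w(X\cap B)+|X\cap\{\ell\}|.\tag{5}$$

*Proof.* Monotonicity is clear. In (4), a node of $B$ acts by a fixed translation. A node $a\in A$ acts with slope $w_a$ about a center determined by $X\cap B$, and $B\subseteq Dn(a)$. In (5), a node of $A$ acts by a translation determined by $X\cap B$. A node $b\in B$ acts with slope $w_b$ about a center determined by its parent $\ell$. □

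### 4.1 Encoding Polynomial Equations

We start from a normal form, proved in the appendix.

**Lemma 6.** *An instance of Equations can be converted in polynomial time to a system $\Phi$ of equations of the forms $q=p+1$ and $q=p\cdot p'$. If the instance is solvable, $\Phi$ has a solution with all unknowns greater than 3. Otherwise $\Phi$ has no real solution.*

We call a set of nodes *independent* if no arc joins two of them.

**Lemma 7.** *Suppose we are given $G$ and an independent set $I$, where either $I\subseteq A$, or $I\subseteq B$ and $G$ has a common parent. If $|I|$ is at least a suitable constant times the size of $\Phi$, we can construct in polynomial time a sample that is consistent with $G$ exactly when $\Phi$ is solvable. Its outcomes have at most three attributes.*

*Proof.* In the first case let $\ell$ be a sink, and in the second a common parent. By Lemma 5, for any weights greater than 1 there is a monotone $U$ with CUI DAG $G$ such that

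$$U(X)=w(X),\qquad U(X\ell)=w(X)+1\qquad\text{for all }X\subseteq I.\tag{6}$$

Add to $\Phi$ the unknowns $c_2,c_4,c_5,\dots,c_{12}$ and the equations $c_{i+1}=c_i+1$ for $4\le i\le11$. We use two kinds of attributes:

- a *point* for each unknown, and two further points $r,r'$ for each equation $q=p+1$;
- a *multiplier* $h$, and a further multiplier $x$ for each equation $q=p\cdot p'$.

Assign them to distinct nodes of $I$ so that, in a topological order, all points precede all multipliers. Since $I$ is independent, every point lies in $N(x)$ for every multiplier $x$. The sample is given in Table 2.

| Purpose | Statements |
|---|---|
| fixing the scale | $h\sim c_2,\quad hc_2\sim c_4,\quad hc_4\sim c_8,\quad hc_5\sim c_{10},\quad hc_6\sim c_{12}$ |
| $q=p+1$ | $\ell r'\sim r,\quad \ell hr'\sim p,\quad hr\sim q$ |
| $q=p\cdot p'$ | $x\sim p,\quad xc_2\sim hp,\quad xp'\sim q$ |

Table 2: Arithmetic expressed by indifference between sure outcomes.

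Suppose $\Phi$ is solvable. Weight each original unknown by its value in a solution above 3, and put $w_{c_i}=i$ and $w_h=2$. In the second row put $w_r=(w_p+1)/2$ and $w_{r'}=(w_p-1)/2$. In the third put $w_x=w_p$. All weights exceed 1, and (6) satisfies every statement.

Conversely, let $U$ witness consistency. Write $D=T_h$ and $D'=T_{h,\{\ell\}}$. The second row gives

$$U(p)=D'(U(\ell r'))=D'(U(r)),\qquad U(q)=D(U(r)).$$

Thus $U(q)=E(U(p))$, where the increasing affine map $E=D\circ(D')^{-1}$ is the same for all these equations.

Let $s$ be the slope of $E$. Then $U(c_{i+1})-U(c_i)=s^{i-4}d$ for $4\le i\le11$ and some $d$. We have $d>0$ because $U(c_8)=U(hc_4)>U(c_4)$. Since $D$ preserves ratios of differences, the first row gives

$$s=\frac{U(c_6)-U(c_5)}{U(c_5)-U(c_4)}=\frac{U(c_{12})-U(c_{10})}{U(c_{10})-U(c_8)}=s^2.$$

Hence $s=1$, and we may rescale $U$ so that $U(c_i)=i$ for $4\le i\le12$. Now $E(t)=t+1$ and $D(t)=2t$. The first two statements then give $U(c_2)=2$ and $U(\emptyset)=1$.

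In the third row, $T_x(1)=U(p)$ and $T_x(2)=2U(p)$. Therefore $T_x(t)=U(p)\,t$, and $U(q)=U(p)U(p')$. The utilities of the points solve $\Phi$. □

For example, the equation $c_{10}=p\cdot p$ produces a consistent sample that forces

$$\frac{U(p)-U(\emptyset)}{U(h)-U(\emptyset)}=\sqrt{10}-1.$$

No network on $G$ with rational tables and monotone utility fits this sample.

### 4.2 Encoding One Multiplication

When $A$ is small and there is no common parent, Lemma 7 does not apply. We can still use the base to express linear constraints, and Table 1 to express one product. We need the following variant of the results of Pardalos and Vavasis (1991) and Matsui (1996), proved in the appendix.

**Lemma 8.** *From a 3CNF formula we can compute in polynomial time a system $\Lambda$ of weak linear inequalities with integer coefficients, in positive unknowns that include $\rho$ and $\omega$. The system implies $\rho\ge4$, and it has a solution with $\omega=\rho^2$ exactly when the formula is satisfiable.*

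**Lemma 9.** *Suppose we are given $G$, a node $a\in A$ with $|N(a)|\ge2$, and an independent set $I\subseteq B$. If $|I|$ is at least a suitable polynomial in the size of a 3CNF formula, we can construct in polynomial time a sample that is consistent with $G$ exactly when the formula is satisfiable.*

*Proof.* Choose distinct $y,z\in N(a)$. They lie in $A$ by Lemma 1. Extend $\Lambda$ by a positive unknown $\kappa$. For each nonempty $Z\subseteq\{a,y,z\}$, add an unknown $\tau_Z$ and equate it to the entry for $Z$ in Table 1, with $\gamma=\rho$.

Represent each unknown, and the constant 1, by the weight $\lambda_x$ of a node $x\in I$. Read a comparison between subsets of $I$ as a comparison between sums of weights. The statements $x'\sim x$ and $xx'\sim x''$, with new nodes $x',x''$, make $\lambda_{x''}=2\lambda_x$. After moving negative terms across and expanding coefficients in binary, each linear constraint becomes one comparison. Complete the sample with the statements $Z\sim e_Z$, where $e_Z$ is the node for $\tau_Z$.

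Suppose $\Lambda$ has a solution with $\omega=\rho^2$. Put

$$c=\frac2{\rho-3},\qquad w_y=1+\frac1c,\qquad w_z=1+\frac2c,\qquad w_a=\rho,\qquad\kappa=c(\rho-1).$$

Function (4), minus the constant $c$, equals the sum of weights on subsets of $I$. On subsets of $\{a,y,z\}$ it reproduces Table 1. The sample is therefore consistent.

Conversely, let $U$ witness consistency. For $X\subseteq I$, repeated use of (1) obtains $U(X)$ by applying the maps $T_x$, $x\in X$, to $U(\emptyset)$ in topological order. These maps share a center by Lemma 2. Hence

$$U(X)=\psi\Big(\sum_{x\in X}\lambda_x\Big)$$

for positive weights $\lambda_x$ and an increasing function $\psi$ that is either affine or of the form $\alpha+\beta e^{Kt}$ with $K\ne0$. Scale the weights so that the node for the constant has weight 1. They then solve the extended system $\Lambda$, and $U(Z)=\psi(\tau_Z)$.

Because $y,z\in N(a)$, the map $T_a$ carries the $\psi$-image of the first row of Table 1 to that of the second. If $\psi$ were exponential, the ratio of consecutive differences in the first three columns would be $e^K$ in one row and $e^{K\rho}$ in the other. This is impossible since $\rho\ge4$. So $\psi$ is affine, and the last column gives $\omega=\rho^2$. □

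### 4.3 The Dichotomy

**Definition 4.** A family $G_1,G_2,\dots$ is *efficiently constructible* if $G_m$ has at least $m$ nodes and can be computed in time polynomial in $m$. It is *sparse* if its dimension is bounded or its members are polytrees.

**Proposition 10.** *On every efficiently constructible sparse family of non-flat DAGs, consistency is NP-hard. It is $\exists\mathbb R$-hard if, for some fixed $\varepsilon>0$, each $G_m$ has a common parent or has $|A|\ge m^\varepsilon$. On chains it is $\exists\mathbb R$-complete.*

*Proof.* The graphs can be properly colored with a constant number of colors: greedily in topological order for bounded dimension, and with two colors for polytrees. Within any set of nodes we can therefore find an independent set containing a constant fraction of them.

Given an instance, choose $m$ polynomially large. If $A$ is large, Lemma 7 applies. If there is a common parent, it applies within whichever of $A$ and $B$ has at least $m/2$ nodes. This proves the second claim.

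For the first claim, 3SAT reduces to Equations, so the only remaining case has $|B|\ge m/2$ and no common parent. As $G_m$ is not flat, some $a\in A$ has $|N(a)|\ge2$, and Lemma 9 applies. Membership in $\exists\mathbb R$ for chains is shown in the appendix. □

Propositions 4 and 10 make flatness the exact boundary for bounded degree and for polytrees, unless P = NP. For CUI trees, fitting is polynomial with two or more sinks, and $\exists\mathbb R$-hard on every efficiently constructible family with one sink. Engel and Wellman connect a forest by adding arcs before optimizing. That step is harmless for optimization, but for fitting it crosses this boundary.

The boundary is sensitive to single nodes. Take complete binary trees of depth at least two, directed away from the root. With a directed path of two extra nodes leading into the root, they are flat. With three, consistency is NP-hard.

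## 5. Unknown Structure

A learner might hope to avoid these bounds by choosing the graph to suit the data, perhaps with many more arcs than necessary. We show that this does not help, even if the sample has no ties. Our examples are chains of the following kind.

**Lemma 11.** *Attach to each node $x$ of a chain an increasing affine map $L_x$ with $L_x(t)>t$ for all $t\ge0$. Define $U(X)$ by applying the maps of the members of $X$ to 0, ancestors first. Then $U$ is monotone, and the chain is a CUI DAG for it.*

*Proof.* Let $O$ be the composition of the maps of $X\cap Dn(x)$. Adding $x$ changes the utility from $O(t)$ to $O(L_x(t))$, for some $t\ge0$. This is an increase, and it is effected by $O\circ L_x\circ O^{-1}$, which depends only on descendants of $x$. □

**Definition 5.** A set $F$ of attributes is a *fan* for a disjoint set $P$ if, for all $p\in P$ and distinct $x,x'\in F$,

$$\big(U(x)-U(x')\big)\big(U(xp)-U(x'p)\big)<0.$$

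Being a fan is a property of the ranking. To create one in Lemma 11, place $P$ before $F$, choose $0<t_0<\min_{p\in P}U(p)$, and give the $j$th member of $F$ the map

$$t\mapsto L(t)+j\delta(t-t_0),\tag{7}$$

where $L$ is any map allowed by the lemma and $\delta>0$ is small.

**Lemma 12.** *Let $G$ be any CUI DAG for $U$ with at most $k$ parents per node. If $F$ is a fan for $P$ and $|F|=k+2$, then $|P\setminus N(x)|\le k$ for some $x\in F$.*

*Proof.* For $p\in P$, the set $N(p)$ contains at most one member of $F$, since $T_p$ would preserve the order of two. At most $k$ members are parents of $p$, so some member is a descendant of $p$. The last member $x$ of $F$ in a topological order therefore follows all of $P$. Each node of $P$ is then a parent of $x$ or lies in $N(x)$. □

**Proposition 13.** *Fix $\varepsilon>0$. For samples of strict comparisons between outcomes with at most two attributes, it is $\exists\mathbb R$-hard to distinguish the following cases:*

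1. *The sample is consistent with a chain.*
2. *No utility function, monotone or not, with a CUI network of dimension at most $n^{1-\varepsilon}$ satisfies the sample.*

*Proof.* Take an instance of simple stretchability with $m\ge2$ lines. Consider these constraints on affine functions $L_i$ and positive numbers $t_{ij}$, for $i\le m$ and $1\le j\le m-1$:

(a) $L_1(0)<\dots<L_m(0)$.

(b) At $t_{ij}$, the functions $L_i$ and $L_{i'}$ are strictly in the opposite order to (a) if $i'$ is among the first $j$ entries of list $i$. Otherwise they are strictly in the same order.

The constraints are solvable exactly when the instance is. A realization can be shifted so that all crossings lie to the right of 0, and $t_{ij}$ placed just after the $j$th crossing on $L_i$. In the other direction, $j=m-1$ forces all pairs to cross to the right of 0, so the slopes decrease. Constraint (b) then puts exactly the first $j$ listed crossings before $t_{ij}$.

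Let $k+1=m^{\lceil3/\varepsilon\rceil}$. Create a set $F_i$ of $k+2$ attributes for each line and a set $P_{ij}$ of $mk+1$ attributes for each $t_{ij}$. Let $P$ be the union of the $P_{ij}$. Then $k+1\le n\le m^3(k+1)$ and $m^3\le n^\varepsilon$, so $k+1\ge n^{1-\varepsilon}$. The sample contains:

- $p\succ\emptyset$ for every $p\in P$;
- $x\succ x'$ and $x'p\succ xp$ for every $p\in P$ and every $x$ listed before $x'$ in the same $F_i$;
- each inequality of (a), as a comparison of $x$ with $x'$, for all $x\in F_i$ and $x'\in F_{i'}$;
- each inequality of (b), as a comparison of $xp$ with $x'p$, for all $x\in F_i$, $x'\in F_{i'}$ and $p\in P_{ij}$.

Suppose the constraints are solvable. Add a common affine function to all lines so that their slopes exceed 1 and their intercepts are positive. Put $P$ first in the chain, give $p\in P_{ij}$ the map $t\mapsto t+t_{ij}$, and give $F_i$ the maps (7) with $L=L_i$. For small $\delta$, the function of Lemma 11 satisfies the sample.

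Conversely, suppose $U$ satisfies the sample and has a CUI DAG with at most $k$ parents per node. Normalize $U(\emptyset)=0$. Lemma 12 supplies nodes $x_i\in F_i$ whose sets $N(x_i)$ together exclude at most $mk$ members of $P$. Each $P_{ij}$ thus has a member $p_{ij}$ lying in all these sets. By (1), $L_i=T_{x_i}$ and $t_{ij}=U(p_{ij})$ satisfy the constraints. □

By contrast, one linear program of polynomial size decides whether a sample fits any GAI model of a given fixed dimension.

## 6. Size of the Representation

Dimension bounds the number of table entries, but not their length. We define the *size* of a CUI network or GAI model with rational tables as the number of bits needed to list all entries as binary fractions.

**Proposition 14.** *For every $k\ge1$ there is a strict monotone ranking on $n=10k+7$ binary attributes that is represented by a chain and has the following properties:*

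1. *Every CUI network with rational tables that represents it has size $\Omega(2^k)$, whatever its DAG and reference outcome.*
2. *Every GAI model that represents it has a table on at least $k$ attributes.*

### 6.1 Construction

We apply Lemma 11 to four groups of attributes, in the following order.

*Units.* There are $3k+1$ attributes with the map $t\mapsto t+1$.

*Scales.* There are $2k$ attributes with the maps $t\mapsto8^{2^i}(t+1)-1$, for $0\le i<2k$. Their subsets have the distinct utilities $8^j-1$, for $0\le j<2^{2k}$.

*Fans.* There are three sets $F_1,F_2,F_3$ of $k+2$ attributes each. They have the maps (7), with $L(t)$ equal to $t+2$, $t+4$ and $5t+1$ respectively, $t_0=1/2$, and $\delta=1/(10(k+2))$. Each is a fan for the set $P$ of units and scales.

For $x\in F_1$, $y\in F_2$, $z\in F_3$ and a unit $u$, the following outcomes have utilities within $1/20$ of $1,\dots,6$, so

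$$z\prec x\prec xu\prec y\prec yu\prec zu.\tag{8}$$

Every fan map lies below $8t+7$ for $t\ge0$. Hence, for every fan attribute $v$ and all sets of scales $W\prec W'$,

$$W\prec Wv\prec W'.\tag{9}$$

*Pairs.* There are $k$ pairs $a_i^0,a_i^1$, in order of $i$. An *$i$-selection* is an outcome consisting of one member from each of the first $i$ pairs. It is even or odd according to the sum of its superscripts. We choose the maps so that the $i$-selections have distinct integer utilities, and in increasing order alternate between even and odd selections, starting with an even one.

The first pair has the maps $t+1$ and $t+2$. If the $(i-1)$-selections have utilities $t_1<\dots<t_r$, put $M=t_r+2$ and

$$L_{a_i^0}(t)=Mt+1,\qquad L_{a_i^1}(t)=t+Mt_1+2.$$

The first map preserves the parity of selections. The second reverses it, and places the whole list strictly between the first two images under the first map. The inserted list starts odd and ends even, so alternation is maintained.

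Finally, the utilities of distinct outcomes are distinct linear forms in the intercepts of the maps. A small generic rational perturbation of the intercepts therefore removes all ties and keeps every strict preference. This defines the ranking.

### 6.2 Lower Bounds

*Proof of Proposition 14.* Let a CUI network of size $b$, with utility function $U$, represent the ranking. If some node has more than $k$ parents, its table has more than $2^k$ entries and we are done.

Otherwise Lemma 12 gives $x\in F_1$, $y\in F_2$ and $z\in F_3$, each excluding at most $k$ members of $P$ from its set $N(\cdot)$. Some unit $u$ lies in all three sets. Write $s_v$ for the slope of $T_v$. For $v\in\{x,y,z\}$, equation (1) gives

$$U(vu)-U(v)=s_v\big(U(u)-U(\emptyset)\big).$$

So (8) implies $s_x+s_y<s_z$. One of the three attributes, call it $v$, therefore has slope $s\le2/3$ or $s\ge4/3$.

The set $N(v)$ contains $k$ scales. List their subsets as $W_1\prec\dots\prec W_{2^k}$, and put $\Delta_j=U(W_jv)-U(W_j)>0$. By (1) and (9),

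$$\Delta_{j+1}-\Delta_j=(s-1)\big(U(W_{j+1})-U(W_j)\big),\qquad U(W_{j+1})-U(W_j)>\Delta_j.$$

Thus $\Delta_{j+1}>s\Delta_j$ for all $j$ if $s>1$, and $\Delta_{j+1}<s\Delta_j$ for all $j$ if $s<1$. In either case two positive utility differences have ratio at least $(4/3)^{2^k-1}$.

Let $Q$ be the product of the denominators of all entries. Each term of (2) is a product of distinct entries, so $QU(X)$ is an integer of absolute value at most $(n+1)2^b$. A ratio of positive utility differences is therefore at most $(2n+2)2^b$, and

$$b\ge(2^k-1)\log_2(4/3)-\log_2(2n+2).$$

For the second property, let $V$ represent the ranking. By alternation, the sum of $V$ over odd $k$-selections exceeds its sum over even ones. A table that involves neither member of some pair contributes equally to the two sums. Some table must therefore meet all $k$ pairs. □

### 6.3 Discussion

The bound is optimal up to the constant in the exponent. Every ranking has a network of size $O(n2^n)$ on a complete DAG, obtained by using ranks as utilities and setting every $g_i=1$.

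GAI models have no such gap between entry count and size. If one with $r$ entries represents a ranking, its entries solve linear inequalities with coefficients in $\{0,\pm1\}$. Cramer's rule then gives an integer solution with $O(r\log r)$ bits per entry.

The pairs alone show how large the dimensional advantage of CUI can be. They give a monotone ranking of CUI dimension two that needs GAI dimension at least $n/2$, under any increasing change of scale.

Proposition 14 concerns the explicit node tables of (2). It does not cover compressed encodings, or the nested representation of Engel and Wellman (2008, Section 7).

## 7. Conclusions

We have characterized when a bounded-degree or polytree CUI network can be fitted efficiently to comparisons, for monotone utility over binary attributes. Flat networks reduce to GAI models, and every efficiently constructible non-flat family is NP-hard. Chains express rankings far beyond the reach of low-dimensional GAI models, but fitting them is $\exists\mathbb R$-complete and their tables may need exponentially many bits. These bounds do not affect elicitation by numeric assessment of chosen outcomes.

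Two questions remain open. For non-flat graphs with a small set $A$ and no common parent, we prove NP-hardness but do not determine the exact complexity. Also, our hard samples use ties or very fine distinctions, and we do not know the complexity of fitting when every comparison must hold by a fixed margin.

## Appendix A. Proofs

### A.1 Proposition 4

*Proof.* By Proposition 3, we seek coefficients in (3) that satisfy the sample and make every increment $V(Xx)-V(X)$, $x\notin X$, positive. The constraints are homogeneous, so strict inequalities may be given a margin of 1.

By flatness, the $i$th node of $A$ in a topological order has at least $i-2$ parents, all in $A$. If $G$ has bounded degree, it follows that $|A|$ and the degree of $H$ are bounded. There are then $O(n)$ coefficients and $O(n)$ distinct increments.

In a polytree $|A|\le4$, since otherwise the first five nodes of $A$ would span at least six arcs. A clique of $H$ with two nodes of $B$ has no third node, so again there are $O(n)$ coefficients. Fix $x$ and $X\cap A$. The increment has the form $d_0+\sum_{b\in X\cap B}d_b$, where each $d$ is linear in $\theta$. It is positive for all choices of $X\cap B\subseteq B\setminus\{x\}$ exactly when there are numbers $e_b$ with $e_b\le0$, $e_b\le d_b$ and $d_0+\sum_be_b>0$. This gives a linear program of polynomial size. □

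### A.2 Lemma 6

*Proof.* Write each unknown as $\xi^+-\xi^-$, expand, and move negative terms across. Name all subexpressions, giving the two sides of an equation the same name. The result is an equivalent system of equations $c=a+1$, $c=a+b$ and $c=ab$. A constant may be added to both $\xi^+$ and $\xi^-$, so a solvable system has a solution with all unknowns greater than 6.

Replace each equation $c=a+b$, using a new unknown $e$, by

$$ec=ab,\qquad c(e+1)+1=(a+1)(b+1).$$

Subtracting the first equation from the second returns $c=a+b$. Conversely, if $c=a+b$ with $a,b>6$, both hold with $e=ab/(a+b)>3$. Naming subexpressions once more gives $\Phi$. □

### A.3 Lemma 8

*Proof.* For a formula with $m$ variables, take unknowns $\beta_i\in[0,1]$ and $\mu_i\ge0$. Abbreviate

$$s_i=\sum_{j=1}^{i}3^j\beta_j,\qquad R_i=\sum_{j=1}^{i-1}3^j=\frac{3^i-3}{2},\qquad\eta=\sum_{i=1}^m\big(2\cdot3^i\mu_i+9^i\beta_i\big).$$

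Require $\mu_i\ge s_{i-1}-R_i(1-\beta_i)$. For each clause, require that its literals, read as $\beta_i$ or $1-\beta_i$, sum to at least 1. Set $\rho=s_m+4$ and $\omega=\eta+8s_m+16$, so that $\omega=\rho^2$ is equivalent to $\eta=s_m^2$.

A satisfying assignment, with $\mu_i=\beta_is_{i-1}$, meets all constraints and has $\eta=s_m^2$.

Conversely, the constraints imply $\mu_i\ge\beta_i\mu_i\ge\beta_is_{i-1}-R_i\beta_i(1-\beta_i)$. Hence

$$s_i^2-s_{i-1}^2=2\cdot3^i\beta_is_{i-1}+9^i\beta_i^2\le2\cdot3^i\mu_i+9^i\beta_i-3^{i+1}\beta_i(1-\beta_i).$$

Summing over $i$ shows that $\eta=s_m^2$ forces every $\beta_i$ into $\{0,1\}$, and so yields a satisfying assignment. Using $\beta_i+1$ and $\mu_i+1$ as the unknowns makes all unknowns positive. □

### A.4 Proposition 10 (Membership for Chains)

*Proof.* Number the chain $x_1\to\dots\to x_n$. By (2), a utility function with this CUI DAG is obtained from a constant by applying $n$ increasing affine maps in order, the $i$th selected by the values of $x_{i-1}$ and $x_i$. Conversely, every such function satisfies Definition 1. Once the parent and descendants of $x_i$ are fixed, the utilities with and without $x_i$ are increasing affine functions of the same quantity, the value after step $i-1$.

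Quantify existentially over the constant, the coefficients of the maps, and the intermediate values for each outcome in the sample. The comparisons become polynomially many constraints of degree at most two.

For monotonicity, also quantify over a closed interval for each step $i$ and each value of $x_i$, starting from the constant at step 0. Require each map to carry the corresponding interval at one step into the corresponding interval at the next. Two outcomes differing only in $x_i$ use the same maps after step $i+1$. Monotonicity in $x_i$ therefore amounts to at most four strict affine inequalities in the value after step $i-1$, one for each assignment to $x_{i-1}$ and $x_{i+1}$.

Impose these inequalities at the endpoints of the corresponding intervals. They are sufficient because the intervals contain all reachable values. They are necessary because the intervals may be taken to be the convex hulls of the reachable values. The resulting formula has polynomial size. □
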